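\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The optimal answer-copying index without likelihood ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Copying on a multiple-choice exam is usually screened for by counting the answers that two students share. Romero, Riascos and Jara showed that, when the response probabilities are known, rejecting for large counts is uniformly most powerful (UMP) among tests based on the count. Their proof uses log-concavity of the Poisson binomial distribution to obtain a monotone likelihood ratio, and then applies the Neyman--Pearson lemma. We give a self-contained proof of a few lines that needs none of these three ingredients. Its only tool is that averaging neighboring terms of a sequence does not create a second change of sign. The monotone likelihood ratio follows as a corollary.

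\medskip
\noindent\textbf{Key Words:} Answer Copying, Uniformly Most Powerful Test, Poisson Binomial Distribution, Single Crossing.

\noindent\textbf{JEL Classification:} C12, I20
\end{abstract}

\section{Introduction}

Two students who take a multiple-choice exam honestly will agree on some questions, and copying adds to their agreements. An answer-copying index is a statistical test of whether there are too many. The indices of \citet{Frary1977}, \citet{Wollack1997} and \citet{Wesolowsky2000} model honest behavior differently, but each compares the number of matches with a threshold. \citet{Romero2014} justified this practice: if the model is known, a threshold test is uniformly most powerful (UMP) among tests based on that number, whichever questions were copied.

Their proof has two stages. The first shows that the likelihood ratio of the number of matches is monotone, using an inequality of \citet{Wang1993}. The second applies the lemma of \citet{Neyman1933}. The first stage can be done in other ways, since monotone likelihood ratios for sums of Bernoulli variables are familiar both in item response theory \citep{Grayson1988,Huynh1994,Unlu2008} and in probability \citep{Efron1965,Shaked2007,Broman2011}. Each of these routes still leaves the second stage to be done.

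This article replaces both stages by one step. We subtract a competing test from the threshold test and average over the questions that were not copied. The resulting function changes sign at most once, and the theorem can be read off from its signs. No probability mass function has to be computed, and no outside result is used.

Reasoning with sign changes is classical. Comparing a threshold rule with a competitor through the sign of their difference goes back at least to \citet{KarlinRubin1956}, who assume a monotone likelihood ratio. \citet{Brown1981} advocate working directly with sign changes in statistics, building on the theory in \citet{Karlin1968}. Our Lemma~\ref{lem} is the simplest case of an old fact connected with Descartes' rule of signs \citep[Part V, Chapter 1]{PolyaSzego}. Our contribution is the observation that, in the copying problem, this fact alone proves optimality.

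Section two states the theorem and contains the entire proof. Section three draws some consequences and explains the scope of the statement. Section four compares the proof with earlier ones, and section five concludes.

\section{Applying single crossing to answer copying}

We use the model of \citet{Romero2014}. An exam has $N$ questions, and student $c$ is suspected of copying from student $s$. Let $I_i$ be $1$ if their answers to question $i$ agree and $0$ if not. The observed statistic is
\[
M=M_{cs}=\sum_{i=1}^N I_i .
\]
Without copying, the $I_i$ are independent, with known success probabilities $\pi_i\in(0,1]$.\footnote{The likelihood ratio of \citet{Romero2014} is defined on all of $\{0,\dots,N\}$ only when $0<\pi_i<1$, so this covers their setting. Section~\ref{scope} also allows $\pi_i=0$.} If $c$ copies the questions in a set $A\subseteq\{1,\dots,N\}$, then $I_i=1$ for $i\in A$, and the joint distribution of the other indicators is unchanged. We write $P_A$ and $E_A$ for probability and expectation in that case, and $P_0$ and $E_0$ when $A$ is empty. The hypotheses are
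\[
H_0: A=\emptyset, \qquad H_1: |A|\geq 1 .
\]

A \emph{test} is a function $\psi:\mathbb{Z}\to[0,1]$, where $\psi(x)$ is the probability of rejecting $H_0$ when $M=x$. Its \emph{size} is $E_0\psi(M)$, and its \emph{power} against $A$ is $E_A\psi(M)$. A \emph{threshold test} is a test $\phi$ for which there is an integer $k^*$ with
\[
\phi(x)=0 \ \text{ for } x<k^*, \qquad \phi(x)=1 \ \text{ for } x>k^* .
\]
The choice $\phi(k^*)=0$ gives the rule of \citet{Romero2014}, which rejects when $M>k^*$. Other choices give every size $\alpha\in(0,1)$.\footnote{Take the least $k^*$ with $P_0(M>k^*)\leq\alpha$, and set $\phi(k^*)=\bigl(\alpha-P_0(M>k^*)\bigr)/P_0(M=k^*)$.}

\begin{thm}\label{main}
A threshold test $\phi$ of size $\alpha$ is UMP at level $\alpha$. That is, every test $\psi$ of size at most $\alpha$ satisfies $E_A\psi(M)\leq E_A\phi(M)$ for every $A$.
\end{thm}

The proof needs one definition and one observation. A function $d:\mathbb{Z}\to\mathbb{R}$ \emph{crosses at} the integer $k$ if $d(x)\leq0$ for $x<k$ and $d(x)\geq0$ for $x>k$. Nothing is required of $d(k)$. We call $d$ \emph{single crossing} if it crosses at some integer.

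\begin{lemma}\label{lem}
If $d$ is single crossing and $0\leq p\leq1$, then $x\mapsto(1-p)\,d(x)+p\,d(x+1)$ is single crossing.
\end{lemma}

\begin{proof}
Let $d$ cross at $k$. Put $j=k$ if $d(k)\leq0$, and $j=k-1$ otherwise. Then $d(x)$ and $d(x+1)$ are both nonpositive for $x<j$ and both nonnegative for $x>j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $0\leq\psi\leq1$, the difference $d=\phi-\psi$ crosses at $k^*$. Fix $A$, let $a=|A|$, and write $M=S+U$, where $S$ counts the matches inside $A$ and $U$ those outside. Define
\[
h(x)=E_0\,d(x+U).
\]
This function is obtained from $d$ by taking the average in Lemma~\ref{lem} once for each $i\notin A$, with $p=\pi_i$. Hence $h$ is single crossing.

Under $P_0$ the counts $S$ and $U$ are independent. Under $P_A$ we have $S=a$, and $U$ keeps its distribution. Therefore
\[
E_0\,h(S)=E_0\,d(M)\geq0, \qquad h(a)=E_A\,d(M).
\]
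Suppose that $h(a)<0$. Then $h(x)\leq0$ for all $x\leq a$, by single crossing. Since $S\leq a$,
\[
E_0\,h(S)\leq h(a)\,P_0(S=a)=h(a)\prod_{i\in A}\pi_i<0,
\]
a contradiction. Thus $E_A\,d(M)\geq0$.
\end{proof}

\section{Consequences for copy indices}

Theorem~\ref{main} does not depend on how the $\pi_i$ arise, provided that they are known. It therefore covers both conditional indices, which hold the answers of $s$ fixed, and unconditional ones. An index that takes its critical value from a normal approximation is also a threshold test, so it is UMP at the level given by its true size.

\subsection{Likelihood ratio}

The proof used only two properties of $d$, and so it shows that
\begin{equation}\label{transfer}
d \text{ single crossing and } E_0\,d(M)\geq0 \quad\Longrightarrow\quad E_A\,d(M)\geq0 .
\end{equation}
This recovers Lemma 1 of \citet{Romero2014}. Write $f_A(x)=P_A(M=x)$ and $f_0(x)=P_0(M=x)$.

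\begin{corollary}
For every $A$, the ratio $\lambda^A=f_A/f_0$ is nondecreasing on the set where $f_0>0$.
\end{corollary}

\begin{proof}
Given $x<y$, let $d(x)=-f_0(y)$, $d(y)=f_0(x)$, and $d=0$ elsewhere. Then $d$ crosses at $x$ and $E_0\,d(M)=0$. By \eqref{transfer}, $f_0(x)f_A(y)\geq f_0(y)f_A(x)$.
\end{proof}

\subsection{Scope of the theorem}\label{scope}

The assumption $\pi_i>0$ can be dropped whenever $\alpha>0$. Run the proof with $t\psi$ in place of $\psi$, where $0<t<1$. Now $E_0\,h(S)\geq(1-t)\alpha>0$, while $h(a)<0$ would still force $E_0\,h(S)\leq0$. Hence $E_A\phi(M)\geq tE_A\psi(M)$, and we let $t\to1$.

Our statement also spells out two conventions of \citet{Romero2014}, neither of which can be removed. First, the competing tests depend on the answers only through $M$, the statistic whose likelihood ratio those authors form. A UMP rule need not exist if one may use the whole pattern $(I_1,\dots,I_N)$. For example, let $N=3$, all $\pi_i=1/2$ and $\alpha=1/2$. Rejecting when $I_j=1$ has size $1/2$ and power $1$ against $A=\{j\}$. A UMP rule would need power $1$ against all three singletons. It would then reject every pattern containing a match, and have size at least $7/8$.

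Second, the level equals the size of the threshold test, as in the form of the Neyman--Pearson lemma that they invoke. A threshold test that leaves part of the level unused can be beaten. For example, let $N=3$, all $\pi_i=0.9$ and $\alpha=0.8$. The best nonrandomized threshold test of this level rejects when $M=3$, and has power $0.81$ against a singleton. Rejecting when $M\in\{1,3\}$ has size $0.756$ and power $0.82$. At such levels the optimal test in Theorem~\ref{main} randomizes at $k^*$.

\section{Proof comparison}

\citet{Romero2014} start from the log-concavity of Poisson binomial probabilities, which they obtain from a quoted theorem of \citet{Wang1993}. A calculation then gives the monotonicity of $\lambda^A$ for $|A|=1$, an induction extends it to every $A$, and the Neyman--Pearson lemma turns it into optimality.

The monotonicity can also be quoted from general theorems. One is that convolution with a log-concave law preserves the likelihood ratio order \citep[Section 1.C]{Shaked2007}; \citet[Example 4.16]{Derbazi2026} applies it to Poisson binomial laws. Another is the theorem of \citet{Efron1965} on independent log-concave variables conditioned on their sum. These citations shorten the text, but the cited theorems contain the difficulty. \citet{Unlu2008}, correcting \citet{Huynh1994}, gives a direct proof through an inequality for elementary symmetric functions.

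The shortest self-contained treatment of the first stage that we know is Lemma 2.1 of \citet{Broman2011}, which also avoids assuming log-concavity. Let $Q^n_x$ be the probability of $x+1$ successes in the first $n$ trials, divided by the probability of $x$ successes. They use the recursion
\[
Q^n_x=\frac{\pi_n+(1-\pi_n)\,Q^{n-1}_x}{\pi_n/Q^{n-1}_{x-1}+(1-\pi_n)},
\]
with conventions at the two ends of the range, to show by induction and symmetry that $Q^n_x$ increases in each $\pi_i\in(0,1)$. To reach Theorem~\ref{main} from there, one must let $\pi_i\to1$ for $i\in A$, deduce that $\lambda^A$ is monotone, and then prove or quote the Neyman--Pearson lemma.

Our proof also handles one question at a time, but it keeps track of signs only. It has no quotients, boundary conventions or limits. Because it starts from the two tests, it ends with the comparison of their powers, and no second stage remains. It does not give the strict inequalities of \citet{Wang1993} or \citet{Broman2011}, which the theorem does not need.

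\section{Conclusions}

The optimality theorem of \citet{Romero2014} rests on three elementary facts. A threshold test minus any other test is single crossing. Averaging over an honestly answered question preserves that property. Copying moves the number of matches on the copied questions to its largest possible value. Together these show that a test based on the count can beat a threshold test in power only by having a larger size.

As in the original theorem, the match probabilities are taken as known. Which index performs best when they must be estimated is a separate question, which \citet{Romero2014} study by simulation.

\end{document}
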